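# The exact convergence order of the multiharmonic method for nonlinear time-periodic parabolic problems on polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many harmonics are needed for the two-dimensional time-periodic eddy current equation $\partial_ty-\operatorname{div}(\nu(|\nabla y|)\nabla y)=u$ with Dirichlet conditions on a polygon. The material law is smooth, strongly monotone, nonlinear and saturating. The excitation is smooth and of arbitrary size. If the largest interior angle $\Theta_*$ exceeds $\pi$, truncation to $N$ harmonics causes an energy error $O(N^{-1/2-\Theta_*/(\Theta_*-\pi)})$. For an open dense set of sinusoidal excitations this order is exact, and no adaptive choice of modes and meshes improves it. For the same set, a solution-dependent change of the time variable restores superalgebraic convergence of the gradient. For analytic laws and sinusoidal excitations, the standard method converges exponentially if and only if $\nabla y$ is bounded, as it always is on convex polygons.

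## 1. Introduction

We study the approximation of nonlinear time-periodic parabolic problems by truncated Fourier series. Combined with finite elements for the coefficients, this is the multiharmonic, or harmonic balance, finite element method (MhFEM). It was introduced for electromagnetic devices with saturating materials and sinusoidal currents [20], and it remains in use for them [6]. Its appeal rests on the expectation that few harmonics suffice.

Langer, Repin and Wolfmayr [14] derived guaranteed error majorants for the MhFEM in linear optimal control, see also [19]. They used the majorants to decide how many modes are needed, and proposed an adaptive method that selects the important modes and gives each its own mesh. In linear problems, the solution contains only the modes of the data. In the nonlinear problems that motivated the method, the equation itself generates harmonics.

For such problems, Bachinger, Langer and Schöberl [2] proved an a priori error bound, and Egger and Schafelner [7] recently analyzed an iterative solver. Steyer and Kuether [17] obtained convergence rates for equations given by smooth maps between Hilbert spaces, but the eddy current operator is not smooth on the energy space. To our knowledge, the true order of the truncation error has not been determined.

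This paper determines it for the nonlinear state equation on a polygon, with one material, constant positive conductivity and Dirichlet conditions. The law satisfies (A1)–(A3) below, and the excitation is smooth. Neither the amplitude nor the nonlinearity is assumed small. Let $y_N$ be the Galerkin approximation with $N$ harmonics and no spatial discretization. If the largest angle is $\Theta_*>\pi$, we prove

$$c_0N^{-\gamma_*-1/2}\le |y-y_N|_{1,\frac12}\le CN^{-\gamma_*-1/2},\qquad \gamma_*=\frac{\Theta_*}{\Theta_*-\pi}.$$

The upper bound holds for every smooth excitation. The lower bound holds for an open dense set of sinusoidal excitations, and it applies to every selection of $N$ modes and every choice of meshes (Theorem 1). The exponent does not depend on the material law. On an L-shaped domain the order is $N^{-7/2}$, even if the law is analytic.

For analytic laws and excitations with finitely many odd harmonics, we also characterize exponential convergence (Theorem 2). Under a generic nondegeneracy condition, we locate the singular times and remove their effect by a change of variable (Theorem 3).

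The mechanism is the following. At a re-entrant corner the gradient has size $|c(t)|r^{-1/\gamma}$, so the material is saturated up to the distance $|c(t)|^\gamma$. An alternating excitation forces $c$ to vanish at some time. The saturated zone then collapses to a point, and this produces a singularity in time.

Spatial corner singularities of quasilinear equations are a classical subject [3, 18]. We also use the Cordes method, the energy argument of Piccinini and Spagnolo [16], and Angenent's parameter trick [1]. The gain of one half in the exponent is related to the composition estimates of Bourdaud and Meyer [4]. Smoothing substitutions are familiar from integral equations [11].

Sections 2 and 3 introduce the problem and its approximation. Section 4 describes the solution near a corner, and Section 5 estimates its time derivatives. The two-sided error bound is proved in Section 6. Section 7 treats faster convergence.

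## 2. A Nonlinear Time-Periodic Parabolic Problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. After scaling, the conductivity is $1$ and the period is $2\pi$. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Q=\Omega\times\mathbb T$. We consider

$$\partial_ty-\operatorname{div}a(\nabla y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times\mathbb T,\qquad a(\xi)=\nu(|\xi|)\xi. \tag{1}$$

Throughout, $u\in C^\infty(\overline Q)$, and the following conditions hold.

* **(A1)** $a\in C^\infty(\mathbb R^2;\mathbb R^2)$ and $\underline\nu I\le Da\le\overline\nu I$ with $\underline\nu>0$.
* **(A2)** For some $\nu_\infty$ and all $j\ge0$, $|D^j(a(\xi)-\nu_\infty\xi)|\le C_j(1+|\xi|)^{-j}$.
* **(A3)** $a$ is not linear.

Condition (A2) expresses saturation. We write $Da(0)=\nu_0I$. An analytic example is $a(\xi)=\nu_\infty\xi-(\nu_\infty-\nu_0)\xi/\sqrt{1+|\xi|^2}$ with arbitrary $0<\nu_0<\nu_\infty$.

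The norms of $L^2(Q)$ and $L^2(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_\Omega$. Constants in $\lesssim$ and $\asymp$ are independent of $x$, $t$ and $N$. Up to the end of Section 5 they are also uniform for $u$ in bounded subsets of $C^\infty(\overline Q)$.

A measurable symmetric matrix field is called *admissible* if its eigenvalues lie in $[\underline\nu,\overline\nu]$. For admissible $A$, the periodic solution of $\partial_tv-\operatorname{div}(A\nabla v)=F$ with zero boundary values satisfies

$$\|\nabla v\|+\|v\|_{C^\vartheta(\overline Q)}\lesssim\|F\|_{L^\infty(Q)} \tag{2}$$

for some $\vartheta>0$. This follows from the energy estimate and De Giorgi–Nash theory [12, Ch. III].

Problem (1) has a unique weak solution by monotonicity. Differences of solutions solve linear equations with admissible coefficients. Applying (2) to $y$ and to its difference quotients in time gives

$$y,\ y_t\in C^\vartheta(\overline Q)\cap L^2(\mathbb T;H^1_0(\Omega)). \tag{3}$$

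By classical local regularity [9, 12], $y$ is $C^\infty$ in space and time away from the vertices, up to the open edges.

For a vertex $x_0$ with interior angle $\Theta\neq\pi$, put $\alpha=\pi/\Theta$. If the vertex is re-entrant, then $\frac12<\alpha<1$, and we define

$$\gamma=\frac1{1-\alpha}=\frac{\Theta}{\Theta-\pi}>2,\qquad \kappa(t)=\limsup_{x\to x_0}\frac{|y(x,t)|}{|x-x_0|^\alpha}. \tag{4}$$

We call $\kappa$ the *intensity* at $x_0$. A zero $t_0$ of $\kappa$ is *simple* if $\kappa(t)\ge c_0|t-t_0|$ near $t_0$ for some $c_0>0$. The excitation $u$ is *nondegenerate* if all zeros of all intensities are simple.

If $\Omega$ is nonconvex, $\gamma_*$ denotes the smallest of the numbers $\gamma$. It belongs to the largest angle $\Theta_*$. The space of sinusoidal excitations,

$$\mathcal U=\{u^c(x)\cos t+u^s(x)\sin t:\ u^c,u^s\in C^\infty(\overline\Omega)\},$$

carries the $C^\infty$ topology.

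## 3. Multiharmonic Approximation

We expand real functions as $v=\sum_{k\in\mathbb Z}\hat v_k(x)e^{ikt}$. As in [14], the energy space $\mathbb X=H^{1,\frac12}_{0,per}(Q)$ has the norm

$$|v|_{1,\frac12}^2=\|\nabla v\|^2+\|\partial_t^{1/2}v\|^2=2\pi\sum_k\big(\|\nabla\hat v_k\|_\Omega^2+|k|\,\|\hat v_k\|_\Omega^2\big).$$

The function $v^\perp=\sum_k i\operatorname{sgn}(k)\hat v_ke^{ikt}$ satisfies $\langle\partial_tv,v^\perp\rangle=\|\partial_t^{1/2}v\|^2$, while $\langle\partial_tv,v\rangle=0$. The weak form of (1) is

$$\mathcal B(y;v):=\langle\partial_ty,v\rangle+\langle a(\nabla y),\nabla v\rangle=\langle u,v\rangle\qquad\forall v\in\mathbb X.$$

Let $\Pi_N$ be the truncation to $|k|\le N$. We denote by $y_N$ the Galerkin solution in $\mathbb X_N=\Pi_N\mathbb X$. The next lemma uses a known choice of test function, see [8, 14, 15].

**Lemma 1.** *The approximation $y_N$ exists, is unique, and satisfies*

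$$|y-y_N|_{1,\frac12}\lesssim|y-\Pi_Ny|_{1,\frac12}. \tag{5}$$

*Let $\mu_1=\underline\nu/(1+\overline\nu)$, and let $C_F$ be the Friedrichs constant. If $\eta\in\mathbb X$ and $\partial_t\eta$, $\boldsymbol\tau$, $\operatorname{div}\boldsymbol\tau$ are square integrable, then*

$$|y-\eta|_{1,\frac12}\le\mathcal M^\oplus(\eta,\boldsymbol\tau):=\frac{\sqrt2}{\mu_1}\big(C_F\|\partial_t\eta-\operatorname{div}\boldsymbol\tau-u\|+\|\boldsymbol\tau-a(\nabla\eta)\|\big). \tag{6}$$

*Proof.* The map $Tv=v+\mu_1v^\perp$ is an isomorphism of $\mathbb X$ and of $\mathbb X_N$, with norm at most $\sqrt2$. For $v=v_1-v_2$,

$$\mathcal B(v_1;Tv)-\mathcal B(v_2;Tv)\ge\mu_1\|\partial_t^{1/2}v\|^2+(\underline\nu-\mu_1\overline\nu)\|\nabla v\|^2=\mu_1|v|_{1,\frac12}^2 .$$

Thus $v\mapsto\mathcal B(v;T\,\cdot)$ is strongly monotone and Lipschitz continuous. Zarantonello's theorem and Céa's lemma give the first assertions. For (6), take $v_1=y$ and $v_2=\eta$, and insert $\langle\operatorname{div}\boldsymbol\tau,Tv\rangle+\langle\boldsymbol\tau,\nabla Tv\rangle=0$. ∎

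## 4. The Solution near a Corner

Fix a vertex and place it at the origin. Near it, $\Omega$ coincides with the sector $S=\{r>0,\ |\theta|<\Theta/2\}$. Let $S_R=S\cap\{r<R\}$, and let $\mathbf e$ be the unit vector with $\theta=0$. The small radius $R$ may decrease from line to line.

Let $P$ be the intersection of $\Omega$ with a small open square centered at the origin. All other corners of $P$ are convex. We write $W(P)=W^{2,q}(P)\cap H^1_0(P)$, and similarly for other polygons.

**Lemma 2.** *Let $G$ be a polygon with $n$ re-entrant corners. If $q>2$ is sufficiently close to $2$, then for all admissible $A$,*

$$\|w\|_{W^{2,q}(G)}\lesssim\|A:D^2w\|_{L^q(G)}\qquad\forall w\in W(G),$$

*and $A:D^2:W(G)\to L^q(G)$ is a Fredholm operator of index $-n$.*

*Proof.* We use three facts from [10, §§4.3–4.4].

* On $H^2\cap H^1_0(G)$, one has $\|D^2w\|_{L^2}=\|\Delta w\|_{L^2}$.
* The image $\mathcal R$ of this space under $\Delta$ is closed in $L^2$ and has codimension $n$.
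* For some $q_0>2$, every $w$ in this space with $\Delta w\in L^{q_0}$ belongs to $W^{2,q_0}$.

Choose a nearly orthogonal complement of $\mathcal R$ spanned by bounded functions. The associated projection $\Pi$ onto $\mathcal R$ is bounded on $L^{q_0}$ and has norm at most $1+\varepsilon$ on $L^2$. The Riesz–Thorin theorem, applied to $D^2\Delta^{-1}\Pi$, gives $\|D^2w\|_{L^q}\le(1+2\varepsilon)\|\Delta w\|_{L^q}$ for $q$ near $2$. It also shows that $\Delta W(G)=\mathcal R\cap L^q$.

In the Frobenius norm,

$$\Big|I-\frac{\operatorname{tr}A}{|A|^2}A\Big|^2=1-\frac{2\det A}{|A|^2}\le1-(\underline\nu/\overline\nu)^2 .$$

For small $\varepsilon$, the estimate follows by absorption. The index is constant along the segment from $A$ to $\overline\nu I$. ∎

We fix $q\in(2,4)$ suitable for $\Omega$ and for all the polygons $P$, and put $\delta=1-2/q$. Functions in $W(P)$ belong to $C^{1,\delta}(\overline P)$, and their gradients vanish at the vertices. The usual cutoff argument turns Lemma 2 into a local $W^{2,q}$ estimate up to the edges, also in the presence of bounded first-order terms.

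**Lemma 3.** *Let the vertex be re-entrant, and fix $\theta_0\in(\pi/2,\Theta/2)$. There is $\beta_0\in(0,1)$ with the following property. Let $v\in C(\overline P)\cap C^2(P)$ vanish on $\partial P$ and satisfy $A:D^2v+d\cdot\nabla v<0$, where $A$ is admissible and $|d|\lesssim r^{\delta-1}$ near the origin. Then $v>0$ in $P$, and for $r\le r'\le R$,*

$$v(r\mathbf e)\ge\tfrac12(r/r')^{\beta_0}\min\{v(x):|x|=r',\ |\theta|\le\theta_0\}.$$

*In particular, $v\notin W(P)$.*

*Proof.* The strict inequality excludes an interior minimum, so $v>0$. Put $b=r^{\beta_0}(\cos\theta-\cos\theta_0)$. For $\beta_0=1$, we have $D^2b=|\cos\theta_0|\,r^{-1}\mathbf e_\theta\otimes\mathbf e_\theta$. By continuity, $A:D^2b\gtrsim r^{\beta_0-2}$ for some $\beta_0<1$ and all admissible $A$.

Hence $A:D^2b+d\cdot\nabla b>0$ in $S_R$ for small $R$. Since $b\le0$ for $|\theta|\ge\theta_0$ and $b\le2r^{\beta_0}$, comparison in $S_{r'}$ proves the claim. ∎

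We measure the strength of the corner singularity by the constant source that removes it. The advantage of this quantity is its smooth dependence on the data.

**Lemma 4.** *Let the vertex be re-entrant. For every $g\in C^\vartheta(\overline P)$ there is exactly one pair $(w,c)\in W(P)\times\mathbb R$ with*

$$-\operatorname{div}a(\nabla w)+c=g. \tag{7}$$

*Uniformly for bounded sets of such $g$, we have $|c|+\|w\|_{W^{2,q}}\lesssim1$ and, near the origin,*

$$|w|+r|\nabla w|+r^2|D^2w|\lesssim r^{1+\delta}. \tag{8}$$

*Near each $g$, the map $g\mapsto(w,c)$ extends to a $C^\infty$ map on a neighborhood in $L^q(P)$. The extension is analytic if $a$ is analytic. At a convex vertex the same statements hold with $c=0$ prescribed.*

*Proof.* Let $(w,c)$ solve (7). Then $Da(\nabla w):D^2w=c-g$ has Hölder continuous coefficients and right-hand side. Scaled Schauder estimates give $w\in C^2(P)$ and (8), with a constant controlled by $|c|$, $\|w\|_{W^{2,q}}$ and $\|g\|_{C^\vartheta}$. Lemma 3, applied to $\pm w$, shows that $\min g\le c\le\max g$. Lemma 2 then bounds $w$.

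The difference $v=w_1-w_2$ of two solutions satisfies

$$Da(\nabla w_1):D^2v+d\cdot\nabla v=c_1-c_2,\qquad |d|\lesssim|D^2w_2|.$$

Lemma 3 gives $c_1=c_2$, and monotonicity gives $w_1=w_2$.

Since $q>2$, superposition with $a$ is smooth on $W^{1,q}(P)$, and analytic if $a$ is. The left-hand side of (7) therefore defines a smooth, respectively analytic, map $W(P)\times\mathbb R\to L^q(P)$. Its derivative at a solution is

$$(v,\dot c)\mapsto-\operatorname{div}(Da(\nabla w)\nabla v)+\dot c .$$

The first-order part is compact, so the index is zero by Lemma 2. For an element of the kernel, Schauder theory gives $v\in C^2(P)$. Lemma 3 then gives $\dot c=0$, and hence $v=0$. Thus the inverse function theorem applies.

Finally, consider the set of $s\in[0,1]$ for which (7) is solvable with right-hand side $sg$. It contains $0$ and is open. It is closed by the a priori bounds and the compact embedding $W(P)\subset C^1(\overline P)$. This proves existence. The convex case is the same argument without $c$ and without Lemma 3. ∎

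Let $\chi$ be a smooth cutoff supported in the square, with $\chi=1$ near the origin. We apply Lemma 4 to

$$g(t)=-\operatorname{div}a(\nabla(\chi y(t))). \tag{9}$$

This function equals $u-y_t$ near the origin and is smooth elsewhere, so it is Hölder continuous by (3). From now on, $(w(t),c(t))$ denotes the resulting pair.

At a re-entrant vertex we put

$$K=r^{\alpha-1}=r^{-1/\gamma},\qquad E=|c(t)|K,\qquad \phi=r^\alpha\cos\alpha\theta .$$

At a convex vertex we put $E=0$.

**Lemma 5.** *In $S_R\times\mathbb T$,*

$$|y-w|\lesssim|c|r^\alpha,\qquad |(y-w)(r\mathbf e,t)|\asymp|c(t)|r^\alpha, \tag{10}$$

$$1+|\nabla y|\asymp1+E,\qquad|\nabla y|+r|D^2y|\lesssim E+r^\delta. \tag{11}$$

*Proof.* Fix $t$. Subtracting (7) from (9) gives $\chi y-w=c\psi$, where $\psi\in H^1_0(P)$ solves $-\operatorname{div}(\bar A\nabla\psi)=1$ with an admissible $\bar A$. If $c=0$, the assertions follow from (8). Let $c\ne0$. Then $\psi$ also satisfies

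$$Da(\nabla(\chi y)):D^2\psi+d\cdot\nabla\psi=-1,\qquad|d|\lesssim|D^2w|. \tag{12}$$

*Step 1: rough growth.* Put $M(r)=\psi(r\mathbf e)$. By the divergence form equation and the weak Harnack inequality, $\psi\lesssim1$ in $P$ and $\psi\gtrsim1$ on compact subsets. Lemma 3 gives $M(r)\gtrsim r^{\beta_0}$.

On $S_{4r}$, the function $\psi$ differs by $O(r^2)=O(rM(r))$ from a nonnegative solution of the homogeneous divergence form equation that vanishes on the edges. Such a solution satisfies Harnack's inequality. By the Carleson estimate in Lipschitz domains [5], its supremum over $S_r$ is bounded by a constant times its value at $r\mathbf e$. Together with Lemma 3, this yields

$$\sup_{S_r}\psi\lesssim M(r)\asymp M(2r),\qquad M(r)\gtrsim(r/r')^{\beta_0}M(r')\quad(r\le r'\le R). \tag{13}$$

Put $\tilde E(r)=|c|M(r)/r$, and let $r_*$ be the largest $r\le R$ with $\tilde E(r)\ge1$. By (13),

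$$\tilde E\gtrsim(r_*/r)^{1-\beta_0}\ \text{ for }r<r_*,\qquad \tilde E\lesssim(r_*/r)^{1-\beta_0}\ \text{ for }r_*<r\le R.$$

Hence $\tilde\varpi=\min(\tilde E,1/\tilde E)+r^\delta$ satisfies $\int_0^R\tilde\varpi\,dr/r\lesssim1$.

*Step 2: the shape of $\psi$.* By (12), (13) and the local form of Lemma 2, the functions $\psi_r=\psi(r\,\cdot)/M(r)$ are bounded in $C^{1,\delta}$ on compact subsets of $\overline S\setminus\{0\}$. Thus the flux satisfies

$$\mathbf j:=\bar A\nabla\psi=\frac{a(\nabla w+c\nabla\psi)-a(\nabla w)}c=\nu_*\nabla\psi+O(\tilde\varpi M/r). \tag{14}$$

Here $\nu_*=\nu_0$ where $\tilde E\le1$, by Taylor's formula. Where $\tilde E>1$, we take $\nu_*=\nu_\infty$ and use (A2) with $j=0$.

We claim that for every $\varepsilon>0$ there are $E_0$ and $R$ such that

$$|\psi_r-\phi|+|\nabla\psi_r-\nabla\phi|\le\varepsilon\ \text{ on }\{|x|=1\}\quad\text{if } r\le R \text{ and }\tilde E(r)\notin[1/E_0,E_0].$$

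Otherwise there is a sequence of counterexamples, possibly with varying $t$ and $u$, for which $r\to0$ and $\tilde E(r)$ tends to $0$ or to $\infty$. A subsequence of the $\psi_r$ converges locally in $C^1$. By (14), the limit is harmonic in $S$. It is nonnegative, vanishes on the edges, is bounded near $0$, and equals $1$ at $\mathbf e$. Mapping $S$ conformally onto a half-plane shows that it is $\phi$. This contradiction proves the claim.

Since $|\nabla\phi|=\alpha$ on the unit arc, we obtain $1+|\nabla y|\asymp1+\tilde E$. Moreover, (A2) implies $|Da(\xi)-Da(\xi')|\lesssim|\xi-\xi'|/(1+|\xi|)$. Hence $Da(\nabla y)$ has bounded scaled Hölder norms on dyadic annuli. Schauder estimates for $-Da(\nabla y):D^2y=g$ now give (11) with $\tilde E$ in place of $E$.

*Step 3: exact growth.* It remains to prove $M\asymp r^\alpha$. Let $\phi^-=r^{-\alpha}\cos\alpha\theta$. On an interval of radii where $\tilde E\notin[1/E_0,E_0]$, consider

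$$J(r)=\int_{S\cap\{|x|=r\}}\big(\phi^-\mathbf j/\nu_*-\psi\nabla\phi^-\big)\cdot\mathbf e_r\,ds .$$

Step 2 gives $J=Mr^{-\alpha}(\pi+O(\varepsilon+\tilde\varpi))$. Thus $J\asymp Mr^{-\alpha}$ if $\varepsilon$, $1/E_0$ and $R$ are small. The vector field in the integral vanishes on the edges. Its divergence is $\nabla\phi^-\cdot(\mathbf j/\nu_*-\nabla\psi)-\phi^-/\nu_*$. Therefore (14) gives $|J'|\lesssim\tilde\varpi J/r$, and $Mr^{-\alpha}$ varies by a bounded factor on the interval.

By Step 1, two such intervals cover $(0,R]$ apart from $[r_*/C,Cr_*]$. There we use (13). Since $M(R)\asymp1$, the proof is complete. ∎

We record three consequences. First, $\kappa\asymp|c|$ at a re-entrant vertex, by (8) and (10). Second, (10) and the boundedness of $y_t$ give $|c(t)|r^\alpha\lesssim|c(t')|r^\alpha+r+|t-t'|$. Choosing $r=\min(|t-t'|,R)$, we get

$$|c(t)|\lesssim|c(t')|+|t-t'|^{1/\gamma}. \tag{15}$$

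Third, from now on let $A=Da(\nabla y)$. Then (11) and (A2) give

$$|A-\nu_*I|+r|\nabla A|\lesssim\varpi:=\min(E,1/E)+r^\delta,\qquad\int_0^R\varpi\,\frac{dr}r\lesssim1, \tag{16}$$

where $\nu_*=\nu_0$ for $E\le1$ and $\nu_*=\nu_\infty$ for $E>1$.

## 5. Weighted Estimates for the Time Derivatives

Let $L=\partial_t-\operatorname{div}(A\nabla\,\cdot)$. For a periodic function $F$ that is smooth away from the vertex, put

$$[F]_n(r,t)=\max_{i+l\le n}\ \sup\big\{r^{i+2l}|D_x^i\partial_t^lF(x,t')|:\ r/2\le|x|\le2r,\ |t'-t|\le r^2\big\}.$$

We call the set in this supremum a *window*. For $p\in\{2,\infty\}$, we write

$$F\in\mathcal O_p(\beta)\quad\text{if}\quad\sup_{r\le R}r^{-\beta}\big\|[F]_n(r,\cdot)\big\|_{L^p(\mathbb T)}<\infty\ \text{ for all }n.$$

The gradient lowers $\beta$ by one, and $\partial_t$ lowers it by two. Moreover, $\mathcal O_\infty(\beta)\,\mathcal O_p(\beta')\subset\mathcal O_p(\beta+\beta')$.

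By (15), $1+E$ varies by a bounded factor on a window. Rescale the window to unit size and divide $y$ by $r(1+E)$. By (3) and (11), the resulting function has a uniformly Hölder continuous gradient in space and time. Its equation has the coefficient $\xi\mapsto Da((1+E)\xi)$. By (11) and (A2), all derivatives of this coefficient are uniformly bounded near the range of that gradient. Repeated Schauder estimates and the chain rule give

$$[\nabla y]_n\lesssim1+E,\qquad[A]_n\lesssim1,\qquad[D^ja(\nabla y)]_n\lesssim(1+E)^{-j}\quad(j\ge2). \tag{17}$$

Consequently, the local estimates for $L$ are uniform over all windows [12, Ch. IV]. If $v$ vanishes on the edges, then for each $n$ there is $n'$ such that

$$[v]_n\lesssim(\text{mean of }v^2)^{1/2}+r^2[Lv]_{n'}, \tag{18}$$

where the right-hand side refers to a window enlarged by a fixed factor.

The matrix $A$ may be far from scalar on the moving ring $E\asymp1$. The next lemma shows that the ring does not reduce the range of usable weights.

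**Lemma 6.** *For $|\beta|<\alpha$ there are $R>0$ and a function $B_\beta\asymp r^\beta$, smooth in $x$ and locally Lipschitz in $t$, such that*

$$-\operatorname{div}(A\nabla B_\beta)-|\partial_tB_\beta|\gtrsim r^{\beta-2}\quad\text{in }S_R\times\mathbb T.$$

*Proof.* Choose $\alpha'\in(|\beta|,\alpha)$ and put $h_1=\cos\alpha'\theta$. At a convex vertex, $r^\beta h_1$ has the required properties by (16).

At a re-entrant vertex, let $\rho(t)=\inf_{t'}(|c(t')|^\gamma+|t-t'|)$. This function is $1$-Lipschitz, and $\rho\asymp|c|^\gamma$ by (15). Put $s=\log(r/\rho)$.

In the variables $(s,\theta)$, the operator $\mathcal P=r^2\operatorname{div}(A\nabla\,\cdot)$ is uniformly elliptic, has bounded coefficients, and has no zeroth-order term. By (16), its coefficients differ from those of $\nu_*(\partial_s^2+\partial_\theta^2)$ by $O(e^{-|s|/\gamma}+r^\delta)$.

For large $\Lambda$, the positive function $h_0=e^{2\pi\Lambda}-e^{\Lambda\theta}$ satisfies $-\mathcal Ph_0\gtrsim1$ and $h_0''<0$. For $\tau\in[0,1]$, put $h_\tau=h_0^{1-\tau}h_1^\tau$. Convexity of the square gives

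$$\frac{h_\tau''}{h_\tau}+\tau^2\beta^2\le(1-\tau)\frac{h_0''}{h_0}+\tau(\beta^2-\alpha'^2)\le-c_1<0 .$$

Let $\tau(s)\in[0,1]$ be smooth, equal to $0$ for $|s|\le H$ and to $1$ for $|s|\ge2H$, with $|\tau'|+|\tau''|\lesssim1/H$. Define

$$B_\beta=r^\beta\exp\Big(\beta\int_s^\infty(1-\tau(s'))\,ds'\Big)h_{\tau(s)}(\theta).$$

When $\rho(t)=0$, this means $B_\beta=r^\beta h_1$, and (16) applies as in the convex case.

The radial factor has logarithmic derivative $\beta\tau$ with respect to $s$. For $|s|\le H$, $B_\beta$ is therefore a multiple of $h_0$ at each time. For $|s|\ge H$,

$$\mathcal PB_\beta/B_\beta\le-c_1\underline\nu+C(1/H+e^{-H/\gamma}+R^\delta).$$

We fix $H$ large. The time derivative vanishes unless $|s|\le2H$, and there $|\partial_ts|\le e^{2H}/r$. Hence $|\partial_tB_\beta|\lesssim r^{\beta-1}$, which is absorbed for small $R$. ∎

**Lemma 7.** *Let $|\beta|<\alpha$. Let $v$ be periodic, smooth away from the vertex, and zero on the edges.*

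1. *If $|v|\le C_vr^{\beta'}$ for some $\beta'>-\alpha$ and $Lv\in\mathcal O_\infty(\beta-2)$, then $v\in\mathcal O_\infty(\beta)$.*
2. *If $|v|\le C_vr^\beta$ and $Lv\in\mathcal O_2(\beta-2)$, then $v\in\mathcal O_2(\beta)$.*
3. *Let $V=\lambda(t)\partial_t$ with $\lambda\in C^\infty(\mathbb T)$, and let $p,p_1,p_2\in\{2,\infty\}$ satisfy $1/p=1/p_1+1/p_2$. Suppose that $v\in\mathcal O_\infty(\beta)\cap\mathcal O_{p_2}(\beta-\beta_1)$, $VA\in\mathcal O_{p_1}(\beta_1)$ and $V(Lv)\in\mathcal O_p(\beta-2)$. Then $Vv\in\mathcal O_p(\beta)$.*

*For fixed $A$, the bounds are linear in the assumed seminorms and in $C^n$ norms of $v$ on a fixed annular sector. They do not involve $C_v$.*

*Proof.* (1) Take $\beta''$ with $-\alpha<\beta''<\min(\beta',0)$. For a suitable $C$ and any $\varepsilon>0$, the function $\pm v-CB_\beta-\varepsilon B_{\beta''}$ is a subsolution. It is nonpositive near the vertex, on the edges, and for $r=R$. Testing with its positive part and using periodicity shows that it is nonpositive everywhere. Let $\varepsilon\to0$ and apply (18).

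(2) Fix $\varepsilon>0$ with $|\beta|+\varepsilon<\alpha$. For $r_0\le R$, put $B=r_0^\varepsilon B_{\beta-\varepsilon}+r_0^{-\varepsilon}B_{\beta+\varepsilon}$. The function $(v,B)\mapsto v^2/B$ is convex, so

$$L\frac{v^2}B\le\frac{2v}BLv-\frac{v^2}{B^2}LB\le\frac{Cr^2(Lv)^2}B-\frac{c_1v^2}{r^2B}.$$

Multiply by $B_{-\beta}$ and by a radial cutoff that vanishes near $r=0$ and near $r=R$. Then integrate by parts. There are no edge terms, because $v^2$ vanishes to second order. By Lemma 6, $L^*B_{-\beta}\ge0$. Moreover,

$$B_{-\beta}/B\asymp r^{-2\beta}\min(r/r_0,r_0/r)^\varepsilon .$$

The contribution of the inner cutoff therefore tends to zero as the cutoff shrinks. That of the outer cutoff is controlled by $v$ near $r=R$. The integral of $r^2(Lv)^2B_{-\beta}/B$ is bounded independently of $r_0$, as one sees by summing over dyadic annuli. Thus

$$\int_{\mathbb T}\int_{|x|\asymp r_0}v^2\,dx\,dt\lesssim r_0^{2\beta+2}.$$

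Integrating the square of (18) in time proves the assertion.

(3) Let $\varphi_h$ be the flow of $V$, and write $F_h=(F\circ\varphi_h-F)/h$. This quotient is an average of the functions $(VF)\circ\varphi_{h'}$. Composition with $\varphi_h$ is uniformly bounded on every class $\mathcal O_p(\beta)$ for $|h|\le1$. Hence

$$Lv_h=(Lv)_h+\operatorname{div}\big(A_h\,\nabla v\circ\varphi_h\big)+\frac{\varphi_h'-1}h\,v_t\circ\varphi_h$$

is bounded in $\mathcal O_p(\beta-2)$ uniformly in $h$. Apply (1) or (2) to $v_h$ and let $h\to0$. ∎

We write $y^{(m)}=\partial_t^my$.

**Lemma 8.** *At every vertex, $(w,c)\in C^2(\mathbb T;W(P)\times\mathbb R)$. At a convex vertex, $y^{(m)}\in\mathcal O_\infty(1)$ for all $m\ge1$. At a re-entrant vertex,*

$$[\nabla y_t]_n\lesssim1+(|c|+|c'|)K, \tag{19}$$

*and for all integers $m$ with $2\le m<2\gamma-\frac12$,*

$$y^{(m)}\in\mathcal O_2\Big(1-\frac{m-1/2}\gamma\Big),\qquad\partial_t^m\,a(\nabla y)\in\mathcal O_2\Big(-\frac{m-1/2}\gamma\Big). \tag{20}$$

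*Proof.* Differentiating (1) gives $Ly^{(m)}=u^{(m)}+\operatorname{div}G_m$, where $G_m=\partial_t^ma(\nabla y)-A\nabla y^{(m)}$. We have $G_1=0$. Both $G_m$ and $\partial_tG_{m-1}$ are sums of terms

$$D^ja(\nabla y)\big[\nabla y^{(m_1)},\dots,\nabla y^{(m_j)}\big],\qquad j\ge2,\quad m_i\ge1,\quad\textstyle\sum m_i=m. \tag{21}$$

*Step 1: uniform bounds.* Since $y_t$ is bounded and $Ly_t=u_t$, Lemma 7(1) gives $y_t\in\mathcal O_\infty(1-\mu)$. Here $\mu=0$ at a convex vertex, and $\mu>1/\gamma$ is arbitrary at a re-entrant one. Then $A_t\in\mathcal O_\infty(-\mu)$. Induction, using (21) and Lemma 7(3) with $V=\partial_t$, gives

$$y^{(m)}\in\mathcal O_\infty(1-m\mu)\qquad\text{as long as }1-m\mu>-\alpha. \tag{22}$$

Since $\gamma>2$, we may take $\mu\le\frac12$. In particular,

$$A_t\in\mathcal O_\infty(-\tfrac12),\qquad|y^{(2)}|\lesssim1,\qquad|y^{(3)}|\lesssim r^{-1/2}. \tag{23}$$

As $q<4$, dominated convergence gives $g\in C^2(\mathbb T;L^q(P))$. Lemma 4 shows that $(w,c)$ is of class $C^2$. From now on the vertex is re-entrant.

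*Step 2: the critical exponent.* Fix $t$ and put $\bar c=|c|+|c'|$. Let $z=\partial_t(\chi y-w)\in H^1_0(P)$ and $\hat A=Da(\nabla(\chi y))$. Differentiating (7) and (9) gives

$$-\operatorname{div}(\hat A\nabla z)=\operatorname{div}\mathbf f,\qquad\mathbf f=\tfrac12c'x+(\hat A-Da(\nabla w))\nabla w_t .$$

In the notation of Lemma 5, $|\hat A-Da(\nabla w)|\lesssim|c\nabla\psi|$, and $|\nabla\psi|\lesssim K$ near the origin. Also $|\nabla w_t|\lesssim r^\delta$. Hence $\|\nabla z\|_{L^2(P)}\lesssim\bar c$, and $|\mathbf f|\lesssim\bar c\,r^{\alpha-1+\delta}$ in $S_R$.

Let $I(r)=\int_{S_r}A\nabla z\cdot\nabla z$. Testing with $z$ gives

$$I(r)=\int_{|x|=r}z\,(A\nabla z+\mathbf f)\cdot\mathbf e_r-\int_{S_r}\mathbf f\cdot\nabla z .$$

Wirtinger's inequality on the arc yields $\int_{|x|=r}|z\,\partial_rz|\le\frac r{2\alpha}\int_{|x|=r}|\nabla z|^2$. We use (16), and we apply Young's inequality with weight $r^\delta$ to the terms containing $\mathbf f$. This gives

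$$I\le(1+C\varpi)\frac r{2\alpha}I'+C\bar c^2r^{2\alpha+\delta}.$$

Therefore $-(r^{-2\alpha}I)'\le C\varpi r^{-1}(r^{-2\alpha}I)+C\bar c^2r^{\delta-1}$. Gronwall's lemma and (16) give $I\lesssim\bar c^2r^{2\alpha}$.

By the Friedrichs inequality, the root mean square of $y_t=z+w_t$ over $S_r$ is $O(\bar cr^\alpha+r)$. Since $\bar c$ varies by $O(r^2)$ on a window, (18) gives (19) and $y_t\in\mathcal O_\infty(\alpha)$. Repeating the induction of Step 1, we obtain (22) with $\mu=1/\gamma$, that is, for all $m<2\gamma-1$.

*Step 3: averaging in time.* Since $c\in C^2(\mathbb T)$,

$$\int_{\mathbb T}\frac{K^2c'^2}{1+K^2c^2}\,dt=-K\int_{\mathbb T}c''\arctan(Kc)\,dt\lesssim K.$$

Together with (17) and (19), this shows that

$$D^ja(\nabla y)\otimes\nabla y_t\in\mathcal O_2\big(-\tfrac1{2\gamma}\big)\qquad(j\ge2). \tag{24}$$

In particular, $A_t$ belongs to this class.

We prove (20) by induction on $m$. In a term (21), we use (24) if all $m_i=1$. Otherwise we use the induction hypothesis for one factor with $m_i\ge2$. The remaining factors are estimated by (22) with $\mu=1/\gamma$. Thus every term (21) lies in $\mathcal O_2(-(m-\frac12)/\gamma)$.

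Now apply Lemma 7(3) with $v=y^{(m-1)}$, $p=2$ and $\beta=1-(m-\frac12)/\gamma$. The restrictions on $m$ ensure that $|\beta|<\alpha$. For $m=2$, use $A_t\in\mathcal O_2(-\frac1{2\gamma})$ and $y_t\in\mathcal O_\infty(\alpha)$. For $m\ge3$, use $A_t\in\mathcal O_\infty(-\frac1\gamma)$ and the induction hypothesis. This proves the first inclusion in (20). The second follows from the definition of $G_m$. ∎

Since $\kappa\asymp|c|$ and $c\in C^2$, a zero $t_0$ of the intensity is simple exactly when $c'(t_0)\ne0$.

## 6. Two-Sided Estimates of the Truncation Error

In this section $\Omega$ is nonconvex. Let $\hat a_k$ denote the Fourier coefficients of $a(\nabla y)$.

**Lemma 9.** *For all $N\ge1$,*

$$\sum_{|k|>N}\big(\|\nabla\hat y_k\|_\Omega^2+\|\hat a_k\|_\Omega^2+|k|\,\|\hat y_k\|_\Omega^2\big)\lesssim N^{-2\gamma_*-1}.$$

*Proof.* Away from the re-entrant vertices, all time derivatives of $\nabla y$ and $a(\nabla y)$ are bounded. At a re-entrant vertex, choose an integer $m$ with $\gamma+\frac12<m<2\gamma-\frac12$. This is possible because $\gamma>2$. Parseval's identity and (20), for the orders $2$ and $m$, give

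$$\sum_{|k|>N}\big(|\nabla\hat y_k(x)|^2+|\hat a_k(x)|^2\big)\lesssim\min\big(N^{-4}r^{-3/\gamma},\ N^{-2m}r^{-(2m-1)/\gamma}\big). \tag{25}$$

Integrate the first bound over $r<N^{-\gamma}$ and the second over $r>N^{-\gamma}$. Since $3/\gamma<2<(2m-1)/\gamma$, both integrals are $O(N^{-2\gamma-1})$.

For the remaining term, test $ik\hat y_k-\operatorname{div}\hat a_k=\hat u_k$ with the conjugate of $\hat y_k$. This gives

$$|k|\,\|\hat y_k\|_\Omega^2\le\big(\|\hat a_k\|_\Omega+C_F\|\hat u_k\|_\Omega\big)\|\nabla\hat y_k\|_\Omega .$$

The coefficients $\hat u_k$ decay faster than any power of $k$. ∎

The lower bound rests on a rigidity property: the local profile of the solution cannot be a polynomial in time.

**Lemma 10.** *Suppose that, at a re-entrant vertex and near some time $t_0$, we have $|c(t)|\asymp|t-t_0|^n$ and $|c'(t)|\lesssim|t-t_0|^{n-1}$ for an integer $n\ge1$. Then there are $\Lambda>1$ and $c_1>0$ such that, for all large $N$,*

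$$\sum_{N<|k|\le\Lambda N}\|\nabla\hat y_k\|_\Omega\ge c_1N^{-n\gamma}.$$

*Proof.* Let $t_0=0$. For $h>0$ put $\ell=h^{n\gamma}$ and $Y_h(x,\tau)=\ell^{-1}y(\ell x,h\tau)$. Since $c$ is bounded, $|c(t)|\lesssim|t|^n$ for all real $t$. Hence (11) gives

$$|\nabla Y_h|+r|D^2Y_h|\lesssim|\tau|^nr^{\alpha-1}+(\ell r)^\delta\qquad(\tau\in\mathbb R,\ \ell r\le R). \tag{26}$$

By (19), $\partial_\tau\nabla Y_h$ is locally bounded, uniformly in $h$. Every sequence $h\to0$ therefore has a subsequence along which $Y_h\to U$ and $\nabla Y_h\to\nabla U$, locally uniformly on $(\overline S\setminus\{0\})\times\mathbb R$.

We have $\operatorname{div}a(\nabla Y_h)=\ell\,(y_t-u)\to0$. By (8), (10) and (26), the limit vanishes on the edges and satisfies

$$\operatorname{div}a(\nabla U)=0,\qquad|U|+r|\nabla U|\lesssim|\tau|^nr^\alpha,\qquad|U(\mathbf e,\tau)|\gtrsim|\tau|^n .$$

We claim that $\nabla U(x,\cdot)$ cannot be a polynomial for every $x$. Otherwise the upper bound forces $U=\tau^nU_1(x)$. Dividing the equation by $\tau^n$ and letting $\tau\to0$ gives $\Delta U_1=0$. The boundary values and the two bounds then give $U_1=b\phi$ with $b\neq0$. Since $\phi$ is harmonic and $|\nabla\phi|=\alpha r^{\alpha-1}$, the equation at $\tau=1$ becomes

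$$\partial_r\big[\nu(|b|\alpha r^{\alpha-1})\big]\,\partial_r\phi=0\quad\text{in }S.$$

Thus $\nu$ is constant on $(0,\infty)$. This contradicts (A3) and proves the claim.

Now suppose that the lemma is false. Taking $\Lambda=j^2$ and $c_1=j^{-n\gamma-1}$, we find $N_j\to\infty$ such that $h_j=1/(jN_j)$ satisfies

$$h_j^{-n\gamma}\sum_{1/j<h_j|k|\le j}\|\nabla\hat y_k\|_\Omega\le1/j .$$

Let $U$ be a limit along a subsequence of $(h_j)$. Let $\varphi$ be a Schwartz function whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$. Then

$$\int_{\mathbb R}\nabla Y_h(x,\tau)\varphi(\tau)\,d\tau=\sum_k\hat\varphi(-hk)\,(\nabla\hat y_k)(\ell x).$$

The $L^2$ norm of $(\nabla\hat y_k)(\ell\,\cdot)$ is at most $\ell^{-1}\|\nabla\hat y_k\|_\Omega$. So the right-hand side tends to zero in $L^2$ along $h_j$. By (26) and dominated convergence, $\int\nabla U(x,\tau)\varphi(\tau)\,d\tau=0$ for every $x$. The Fourier transform of $\nabla U(x,\cdot)$ is therefore supported in $\{0\}$. Hence $\nabla U(x,\cdot)$ is a polynomial, contrary to the claim. ∎

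**Lemma 11.** *The nondegenerate excitations form an open dense subset of $\mathcal U$.*

*Proof.* It suffices to treat one re-entrant vertex.

*Openness.* Let $u_j\to u$. By (2) and local regularity, the solutions converge with all derivatives away from the vertices. By (3), (23) and dominated convergence, the functions (9) converge in $C^1(\mathbb T;L^q(P))$. By Lemma 4, the functions $c$ converge in $C^1(\mathbb T)$. Having only simple zeros is an open property in $C^1(\mathbb T)$.

*Dependence on parameters.* Consider a family $u+\sum_{i=1}^np_iu_i$ in $\mathcal U$. By (2), the difference quotients of $y$ in $p_i$ are bounded. By local regularity and uniqueness, they converge to the periodic solution $v_i$ of $Lv_i=u_i$. For the same reasons, $v_i$ depends continuously on $\mathbf p$, with all derivatives away from the vertices.

Lemma 7(1) gives $v_i\in\mathcal O_\infty(\frac12)$. Then (23) and Lemma 7(3) give $\partial_tv_i\in\mathcal O_\infty(0)$. These bounds are locally uniform in $\mathbf p$. Hence $g$ is $C^1$ in $(t,\mathbf p)$ with values in $L^q(P)$, and so $c$ is $C^1$ in $(t,\mathbf p)$.

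*Transversality.* Let $c(t_0)=0$ for the excitation $u$. We construct a direction in $\mathcal U$ in which the derivative of $c(t_0)$ is nonzero. At time $t_0$ we have $\chi y=w$. Put $\hat A=Da(\nabla w)$. By the proof of Lemma 4, the derivative $\Gamma$ of $g\mapsto c$ at $g(t_0)$ satisfies

$$\Gamma(1)=1,\qquad\Gamma(\operatorname{div}(\hat A\nabla v))=0\quad\forall v\in W(P).$$

Let $\psi\in H^1_0(P)$ solve $-\operatorname{div}(\hat A\nabla\psi)=1$, and fix $\beta\in(\frac12,\alpha)$. Comparison with $B_\beta(\cdot,t_0)$ and local elliptic estimates give $|D^j\psi|\lesssim r^{\beta-j}$. Let $\zeta_\varepsilon$ be a cutoff at scale $\varepsilon$, equal to $1$ near the origin, and put

$$f_\varepsilon=-\operatorname{div}(\hat A\nabla(\zeta_\varepsilon\psi)).$$

This function equals $1$ near the origin and belongs to $C^\infty(\overline\Omega)$. As $\varepsilon\to0$, it tends to zero in $H^{-1}(\Omega)$ and in $\mathcal O_\infty(-\frac32)$. Near the other corners of $P$, which are convex, $\hat A=\nu_0I$. Hence $(1-\zeta_\varepsilon)\psi\in W(P)$, and therefore $\Gamma(f_\varepsilon)=1$.

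Take the direction $f_\varepsilon\cos(t-t_0)$, and let $v$ be the corresponding derivative of $y$. The energy estimate gives $\|\nabla v\|\to0$, so $v\to0$ with all derivatives away from the vertices. By Lemma 7, $v\to0$ in $\mathcal O_\infty(\frac12)$ and $v_t\to0$ in $\mathcal O_\infty(0)$. Thus the derivative of $g(t_0)$ is $f_\varepsilon+o(1)$ in $L^q(P)$. The derivative of $c(t_0)$ is then $1+o(1)$.

*Density.* By compactness, finitely many such directions ensure that $\nabla_{\mathbf p}c\ne0$ on $\{c=0\}$ for small $|\mathbf p|$. This set is then an $n$-dimensional $C^1$ manifold. Sard's theorem applies to its projection onto $\mathbf p\in\mathbb R^n$, since the dimensions are equal. For a regular value $\mathbf p$, all zeros of $c(\cdot,\mathbf p)$ are simple. ∎

We can now prove the main result.

**Theorem 1.** *Let $\Omega$ be a nonconvex polygon with largest angle $\Theta_*$, and let $\gamma_*=\Theta_*/(\Theta_*-\pi)$. Assume (A1)–(A3) and $u\in C^\infty(\overline Q)$.*

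1. *There is $C$ such that $|y-y_N|_{1,\frac12}\le CN^{-\gamma_*-1/2}$ for all $N\ge1$.*
2. *Suppose that the intensity at some vertex of angle $\Theta_*$ has a simple zero. Then there is $c_0>0$ such that*
$$\|\nabla(y-\eta)\|\ge c_0N^{-\gamma_*-1/2}$$
*for all $N\ge1$ and all $\eta\in\mathbb X$ with at most $2N+1$ nonzero Fourier coefficients.*
3. *The hypothesis of (2) holds for every $u$ in an open dense subset of $\mathcal U$.*

*Proof.* Assertion (1) follows from (5) and Lemma 9.

For (2), let $\mathcal K$ be the set of indices occurring in $\eta$. Put $M=HN$ with a large integer $H$. By Lemma 9 and the Cauchy–Schwarz inequality,

$$\sum_{k\in\mathcal K,\ |k|>M}\|\nabla\hat y_k\|_\Omega\le C N^{1/2}M^{-\gamma_*-1/2}=CH^{-1/2}M^{-\gamma_*}.$$

Apply Lemma 10 with $n=1$ and with $M$ in place of $N$. If $H$ is large enough, we obtain

$$\frac{c_1}2M^{-\gamma_*}\le\sum_{\substack{M<|k|\le\Lambda M\\k\notin\mathcal K}}\|\nabla\hat y_k\|_\Omega\le(2\Lambda M)^{1/2}\|\nabla(y-\eta)\|.$$

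For (3), note that $u(t+\pi)=-u(t)$ for $u\in\mathcal U$. Since $a$ is odd, uniqueness gives $y(t+\pi)=-y(t)$ and $c(t+\pi)=-c(t)$. Thus every intensity has a zero, and Lemma 11 applies. ∎

**Corollary 1.** *Under the hypothesis of Theorem 1(2), the infimum of the majorant (6) over all $\eta$ and $\boldsymbol\tau$ with harmonics $|k|\le N$ has exactly the order $N^{-\gamma_*-1/2}$.*

*Proof.* The lower bound follows from (6). For the upper bound, take $\eta=\Pi_Ny$ and $\boldsymbol\tau=\Pi_Na(\nabla y)$. The first residual is $\Pi_Nu-u$. The second is controlled by Lemma 9. ∎

**Remark 1.** Under the same hypothesis, (25) locates the high harmonics. Given $\varepsilon>0$, there is $H$ such that, for large $N$, all but a fraction $\varepsilon$ of $\|\nabla(y-\Pi_Ny)\|^2$ comes from distances between $N^{-\gamma_*}/H$ and $HN^{-\gamma_*}$ from the vertices of angle $\Theta_*$. This is far below the skin depth $N^{-1/2}$.

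A fixed mesh hides the effect. For analytic $a$ and sinusoidal $u$, the finite element equations form an analytic system of ordinary differential equations. The harmonics of their periodic solution therefore decay exponentially.

## 7. Exponential and Superalgebraic Convergence

The next result needs no nondegeneracy assumption.

**Theorem 2.** *Assume (A1)–(A3). Let $a$ be real analytic, and let $u$ be a trigonometric polynomial in $t$ with coefficients in $C^\infty(\overline\Omega)$. If $\nabla y\in L^\infty(Q)$, which is always the case for convex $\Omega$, then*

$$|y-y_N|_{1,\frac12}\le Ce^{-c_0N}\quad\text{for some }C,c_0>0. \tag{27}$$

*If $u$ contains only odd harmonics, then (27) conversely implies $\nabla y\in L^\infty(Q)$.*

*Proof.* By (11), $\nabla y$ is bounded if and only if $c\equiv0$ at every re-entrant vertex.

*Sufficiency.* In this case $y=w$ near each vertex. By Lemma 8, $y\in C^2(\mathbb T;W)$, where $W=W(\Omega)$. Hence $A\in C^2(\mathbb T;W^{1,q}(\Omega))$.

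For fixed $t$, Lemma 2, compactness of the first-order part and injectivity give $\|v\|_W\lesssim\|\operatorname{div}(A(t)\nabla v)\|_{L^q}$ for $v\in W$. The semigroup generated by $\operatorname{div}(A(t)\nabla\,\cdot)$ is self-adjoint on $L^2$ and contractive on every $L^p$. Such semigroups have maximal $L^q$ regularity [13].

Freeze the coefficient on short time intervals and use a partition of unity. The lower-order remainder is controlled by the energy estimate. We obtain

$$\|v\|_{L^q(\mathbb T;W)}+\|v_t\|_{L^q(Q)}\lesssim\|Lv\|_{L^q(Q)}$$

whenever the left-hand side is finite. Apply this also to $v_t$, using $Lv_t=\partial_tLv+\operatorname{div}(A_t\nabla v)$. It follows that $\|v\|_X\lesssim\|Lv\|_Y$ for $v\in X$, where

$$X=W^{1,q}(\mathbb T;W)\cap W^{2,q}(\mathbb T;L^q(\Omega)),\qquad Y=W^{1,q}(\mathbb T;L^q(\Omega)).$$

Superposition with $a$ is analytic on the Banach algebra $W^{1,q}(\mathbb T;W^{1,q}(\Omega))$. Thus $\mathcal N(v)=v_t-\operatorname{div}a(\nabla v)$ is analytic from $X$ to $Y$, and $\mathcal N'(y)=L$. The translates $y^s=y(\cdot,\cdot+s)$ are continuous in $X$. They satisfy $\mathcal N(y^s)=u^s$, where $u^s$ is analytic in $s$.

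We construct the Taylor coefficients $v_m$ of $y^s$, starting with $v_0=y$. Suppose that $T(s)=\sum_{j<m}s^jv_j$ satisfies $u^s-\mathcal N(T(s))=s^mF_m+O(s^{m+1})$. Then

$$(L+o(1))(y^s-T(s))=s^mF_m+O(s^{m+1}).$$

Since $L$ is bounded below, $s^{-m}(y^s-T(s))$ converges in $X$ to some $v_m$ with $Lv_m=F_m$. This continues the induction.

The recursion is the one in the analytic inverse function theorem, and $\|v_m\|_X\lesssim\|F_m\|_Y$. Cauchy's method of majorants therefore gives $\|v_m\|_X\le C^{m+1}$. The $k$-th Fourier coefficient of $v_m$ is $(ik)^m\hat y_k/m!$. Hence $|k|^m\|\nabla\hat y_k\|_\Omega\le C^{m+1}m!$ for all $m$. The coefficients decay exponentially, and (27) follows from (5).

*Necessity.* If (27) holds, then $\|\nabla\hat y_k\|_\Omega$ decays exponentially. So $y_t$ is analytic in time with values in $L^q(\Omega)$. Away from the vertices, the $\hat y_k$ are uniformly bounded in $C^3$. By interpolation, their $C^2$ norms there also decay exponentially.

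Consequently, the function (9) is analytic with values in $L^q(P)$. By Lemma 4, $c$ is analytic. It has a zero, because $c(t+\pi)=-c(t)$. If $c\not\equiv0$, this zero has finite order, and Lemma 10 contradicts the exponential decay. ∎

For nondegenerate excitations, the obstruction is confined to finitely many instants.

**Theorem 3.** *Assume (A1)–(A3), and let $u\in C^\infty(\overline Q)$ be nondegenerate. Let $Z\subset\mathbb T$ be the finite set of zeros of all intensities.*

1. *The map $t\mapsto y(t)\in H^1_0(\Omega)$ is $C^\infty$ near $t_0$ if and only if $t_0\notin Z$.*
2. *Let $\Phi\in C^\infty(\mathbb R)$ be strictly increasing, with $\Phi(s+2\pi)=\Phi(s)+2\pi$, and let all its derivatives vanish on $\Phi^{-1}(Z)$. There is a unique $\tilde y_N\in\mathbb X_N$ such that*
$$\langle\partial_s\tilde y_N,v\rangle+\langle\Phi'a(\nabla\tilde y_N),\nabla v\rangle=\langle\Phi'\,u\circ\Phi,v\rangle\qquad\forall v\in\mathbb X_N .$$
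*It satisfies $\|\nabla(y-\tilde y_N\circ\Phi^{-1})\|\le C_mN^{-m}$ for every $m$.*

*Proof.* We first show that

$$\|\nabla y^{(m)}(t)\|_\Omega\le C_m\operatorname{dist}(t,Z)^{1-m}\qquad(m\ge1), \tag{28}$$

where the distance is read as $1$ if $Z$ is empty. Only the re-entrant vertices need attention. At such a vertex, $c$ has an even number of zeros, all simple. Choose $\lambda\in C^\infty(\mathbb T)$ with $|\lambda|\asymp|c|$. Put

$$V=\lambda\partial_t,\qquad v_j=V^jy_t,\qquad \mathcal O(\beta-)=\bigcap_{\varepsilon>0}\mathcal O_\infty(\beta-\varepsilon).$$

We claim that $v_j\in\mathcal O(\alpha-)$ for all $j$. This is known for $v_0$. Suppose that it holds for $v_0,\dots,v_j$.

For $1\le i\le j+1$, the function $V^i\nabla y=V^{i-1}(\lambda\nabla v_0)$ is $\lambda$ times an element of $\mathcal O((-1/\gamma)-)$. Since $[\lambda]_n\lesssim(1+E)/K$, estimate (17) gives $\lambda^lD^{l+1}a(\nabla y)\in\mathcal O_\infty(l/\gamma)$. The chain rule now yields $V^iA\in\mathcal O(0-)$.

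Next we use the identity

$$L(Vv)=V(Lv)+\operatorname{div}((VA)\nabla v)+\lambda'v_t .$$

It shows that $V(Lv_j)$ is a combination, with smooth coefficients depending on $t$, of smooth functions and of terms $\operatorname{div}((V^iA)\nabla v_l)$ and $\partial_tv_l$ with $i\le j+1$ and $l\le j$. Thus $V(Lv_j)\in\mathcal O((\alpha-2)-)$. Lemma 7(3) gives $v_{j+1}\in\mathcal O(\alpha-)$, which proves the claim.

The function $\lambda^{m-1}y^{(m)}$ is a combination of $v_0,\dots,v_{m-1}$ with smooth coefficients. This proves (28) and the smoothness of $y$ outside $Z$.

Suppose that $y$ were smooth near some $t_0\in Z$. In the proof of Lemma 10, with $n=1$, we would have $\|\partial_\tau^m\nabla Y_h(\cdot,\tau)\|_{L^2}\lesssim h^{m-\gamma}$ locally uniformly in $\tau$. For $m>\gamma$ this tends to zero. Then $\nabla U$ would be a polynomial in $\tau$, which was excluded there. This proves (1).

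For (2), consider a point of $\Phi^{-1}(Z)$, say $s=0$ with $\Phi(0)=0$. Extend $\Phi|_{[0,s]}$ by zero to $(-\infty,s]$. The Landau–Kolmogorov inequality on this half-line gives $|\Phi^{(i)}(s)|\le C_{i,\varepsilon}|\Phi(s)|^{1-\varepsilon}$. The same bound holds for $s<0$.

Each derivative of $\tilde y=y\circ\Phi$ is a sum of terms $(y^{(j)}\circ\Phi)\,\Phi^{(i_1)}\cdots\Phi^{(i_j)}$. By (28), such a term is $O(|\Phi|^{1-j\varepsilon})$ in $H^1_0(\Omega)$. For $\varepsilon<1/j$, this tends to zero as $s\to0$. Hence $\tilde y\in C^\infty(\mathbb T;H^1_0(\Omega))$.

On $\mathbb X_N$, the Galerkin operator is Lipschitz continuous and strongly monotone in the equivalent norm $\|\sqrt{\Phi'}\,\nabla\,\cdot\|$. So $\tilde y_N$ exists and is unique. Test the error equation with $\Pi_N\tilde y-\tilde y_N$. The term containing $\partial_s$ vanishes by orthogonality and periodicity. We obtain

$$\|\nabla(y-\tilde y_N\circ\Phi^{-1})\|=\|\sqrt{\Phi'}\,\nabla(\tilde y-\tilde y_N)\|\le\frac{\overline\nu}{\underline\nu}\,\|\sqrt{\Phi'}\,\nabla(\tilde y-\Pi_N\tilde y)\|\le C_mN^{-m}.\qquad∎$$

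## 8. Conclusions and Outlook

For problem (1) with an analytic saturating law and a generic sinusoidal excitation, the geometry decides how many harmonics are needed. On a convex polygon, $O(\log(1/\varepsilon))$ modes give the energy accuracy $\varepsilon$. On a nonconvex polygon, a number of order $\varepsilon^{-2/(2\gamma_*+1)}$ is necessary and sufficient, for example $\varepsilon^{-2/7}$ on an L-shaped domain. These statements are asymptotic, and the constants depend on the domain, the law and the excitation.

An adaptive method of the kind proposed in [14] cannot improve this order by selecting modes. Remark 1 shows where its meshes for the high modes have to resolve the solution. The transformation in Theorem 3 does improve the order, but it requires the set $Z$. Its approximation from computed solutions is not analyzed here. Material interfaces, nonconducting regions, three-dimensional domains and the nonlinear optimality system are also outside the scope of our proofs.
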